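\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amssymb,mathtools}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Fixed-Time Gradient Flows with Momentum in Minimax Problems:
A Sharp Threshold and an Optimistic Remedy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
GenFlow(M) is a gradient flow with momentum and element-wise normalization that minimizes every strongly convex function in a fixed time. We ask whether it also solves every strongly convex-strongly concave minimax problem. The answer is a threshold: it solves all such problems of modulus $\mu$ if and only if $\mu\ge\mu_*$, where $\mu_*\in[1/4,1)$ is an explicit function of the two normalization exponents. At and above the threshold, convergence takes a fixed time, however strongly the players interact. Below it, there are quadratic games on which the flow has periodic orbits. Increasing the friction does not move the threshold. We then show that an optimistic variant, which subtracts the momentum before normalizing, has no threshold. It solves in a fixed time every convex-concave problem with a locally Lipschitz gradient and a global error bound, including bilinear games with non-unique solutions. It uses only gradients, and its settling-time bound involves no Lipschitz constant.
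\end{abstract}

\section{Introduction}
This paper concerns the minimax problem
\begin{equation}\label{eq:prob}
 \min_{x\in\bR^n}\max_{y\in\bR^m} f(x,y).
\end{equation}
Write $z=(x,y)\in\bR^N$ with $N=n+m$, and $F(z)=(\nabla_xf,-\nabla_yf)$. For convex-concave $f$, the saddle points are the zeros of $F$. A flow converges in a \emph{fixed time} if it reaches a solution after a time that is bounded over all initial states \cite{polyakov}.

Baranwal, Budhraja, Raj and Hota \cite{genflow} obtained fixed-time flows for minimization by applying the function
\begin{equation}\label{eq:phi}
 \phi(s)=\sgn(s)\big(|s|^a+|s|^b\big),\qquad
 a=\frac1{p-1},\quad b=\frac1{q-1},\qquad p>2,\quad 1<q<2,
\end{equation}
to each coordinate of the gradient. With $F$ in place of the gradient, their momentum scheme GenFlow(M) is the case $\gamma=c=1$ of
\begin{equation}\label{eq:M}
 \dot v=F(z)-c\,\phi(v),\qquad \dot z=-\gamma v-\phi(F(z)).
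\end{equation}
We include a momentum weight $\gamma>0$ and a friction coefficient $c>0$ in order to separate their effects.

In \cite{genflow}, a discrete version of GenFlow(M) is used to train generative adversarial networks. The minimax theorem there, however, concerns a different flow, which has no momentum and is normalized by powers of $\|F\|$. Designing a momentum version of that flow is left as future work. We ask what happens to GenFlow(M) itself: \emph{does \eqref{eq:M} converge whenever $f$ is strongly convex-strongly concave?} One might expect so. The terms containing $\phi$ are stabilizing, and they dominate both near the solution and far from it. We show that convergence is decided at an intermediate scale, where the gain $\phi(s)/s$ is smallest.

Fixed-time flows for \eqref{eq:prob} are known under strong convexity-concavity or with Newton steps \cite{gargpanagou}, under a two-sided Polyak-{\L}ojasiewicz (PL) condition with weak interaction \cite{gargbaranwal}, and for strongly monotone Lipschitz operators \cite{mvip}. Ozaslan and Jovanovi\'c \cite{ozaslan} turn a globally Lipschitz system with a globally exponentially stable equilibrium into a fixed-time system, under a growth condition, by multiplying it by a scalar function. This only reparametrizes time, whereas element-wise normalization changes the orbits. Arefizadeh, Garg and Nedi\'c \cite{arefizadeh} treat globally Lipschitz, possibly non-monotone operators under an error bound. Their flow uses the Jacobian of $F$ and a spectral condition on it. Their Jacobian-free flow needs a form of quasi-strong monotonicity that excludes bilinear games. The recent finite-time inertial flows of \cite{zhou,shi} address minimization only.

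Without normalization, it is well known that positive momentum can destabilize game dynamics and that negative momentum or optimism can stabilize them \cite{gidel,feng,shugart,gadjov,chavdarova}. If $\phi$ is replaced by a linear function, \eqref{eq:M} becomes the operator version of the system with Hessian-driven damping of \cite{alvarez}. To our knowledge, no global convergence criterion was known for \eqref{eq:M}.

\subsection{Statement of Contributions}
The weighted arithmetic-geometric mean inequality gives
\begin{equation}\label{eq:d}
 d\coloneqq\min_{s>0}\frac{\phi(s)}s=\lambda^{-\lambda}(1-\lambda)^{-(1-\lambda)}\in(1,2],
 \qquad \lambda=\frac{1-a}{b-a}=\frac{(p-2)(q-1)}{p-q}.
\end{equation}
Let $s_*$ be the minimizer, and define
\begin{equation}\label{eq:mustar}
 \mu_*\coloneqq\frac{\gamma}{d^2}=\gamma\,\lambda^{2\lambda}(1-\lambda)^{2(1-\lambda)}.
\end{equation}
For $\gamma=1$ and the exponents $(p,q)=(2.1,1.9)$ of the adversarial experiments in \cite{genflow}, $\mu_*\approx0.253$.

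\begin{enumerate}
\item {\bf Fixed-time convergence at and above the threshold:} If $f$ is strongly convex-strongly concave with modulus $\mu\ge\mu_*$, then \eqref{eq:M} converges in a fixed time, for every $c>0$ (Theorem~\ref{thm:above}).

\item {\bf Periodic orbits below the threshold:} For every $\mu<\mu_*$ and every $c>0$, there is a quadratic game of modulus greater than $\mu$ on which \eqref{eq:M} has a periodic orbit (Theorem~\ref{thm:below}). Hence $\mu_*$ is the exact dimension-independent threshold, for asymptotic as well as fixed-time convergence. For small modulus, convergence fails from every start at rest outside a small neighborhood of the solution (Theorem~\ref{thm:rest}).

\item {\bf Fixed-time convergence without strong convexity:} An optimistic variant of \eqref{eq:M} converges in a fixed time on convex-concave problems under a global error bound alone (Theorem~\ref{thm:opt}). It needs no Jacobian, no global Lipschitz condition, no uniqueness of the solution and no knowledge of problem constants.
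\end{enumerate}

\subsection{Technical Preliminaries}
\subsubsection{Notation}
The Euclidean norm is $\|\cdot\|$, and $\phi$ acts on vectors coordinate by coordinate. For a scalar or a vector $\xi$ of any length, let
\[
 \Phi(\xi)=\sum_i\Big(\frac{|\xi_i|^{1+a}}{1+a}+\frac{|\xi_i|^{1+b}}{1+b}\Big).
\]
This function is convex and $C^1$, with gradient $\phi$. Since $0<a<1<b$,
\begin{equation}\label{eq:basic}
 \frac d2\|\xi\|^2\le\Phi(\xi),\qquad (1+a)\Phi(\xi)\le\xi^\top\phi(\xi)\le(1+b)\Phi(\xi).
\end{equation}
For $\mu\ge0$, let $\cF_\mu$ be the class of differentiable $f$ with locally Lipschitz gradient such that $f-\frac\mu2\|x\|^2+\frac\mu2\|y\|^2$ is convex in $x$ and concave in $y$. The set of zeros of $F$ is $Z^*$. Along a trajectory we write $g=F(z)$.

\subsubsection{Background and Preliminary Results}
Our vector fields are continuous, so solutions exist locally. We do not assume that they are unique.

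\begin{definition}
A flow in the variables $(z,v)$ \emph{converges in a fixed time $T$} if every maximal solution is defined on $[0,\infty)$ and, for $t\ge T$, equals a constant $(z^*,0)$ with $z^*\in Z^*$.
\end{definition}

For $f\in\cF_\mu$, we have $(F(z)-F(z'))^\top(z-z')\ge\mu\|z-z'\|^2$ for all $z,z'$ \cite{rockafellar}. If $\mu>0$, there is a unique saddle point $z^*$, and $\|F(z)\|\ge\mu\|z-z^*\|$. Along any $C^1$ curve $z(t)$, the function $g(t)$ is locally Lipschitz, and difference quotients give
\begin{equation}\label{eq:mono}
 \dot g^\top\dot z\ge\mu\|\dot z\|^2 .
\end{equation}
Here and below, relations involving time derivatives hold almost everywhere. The following lemma converts dissipation estimates into settling times.

\begin{lemma}\label{lem:theta}
Let $R(E)=\max\{\|\xi\|:\xi\in\bR^{2N},\ \Phi(\xi)\le E\}$. Then $\|\phi(\xi)\|\ge\Phi(\xi)/R(\Phi(\xi))$ for all nonzero $\xi\in\bR^{2N}$, and
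\[
 \Theta\coloneqq\int_0^\infty\frac{R(E)^2}{E^2}\dd E
 \le\frac{(1+a)^2}{1-a}+\frac{(1+b)^2}{b-1}+2\ln(2N).
\]
\end{lemma}
\begin{proof}
The first claim follows from $\Phi(\xi)\le\xi^\top\phi(\xi)$. The inequality $\|\xi\|\le\|\xi\|_{1+a}$, the power mean inequality and \eqref{eq:basic} give, respectively,
\[
 R(E)^2\le\big((1+a)E\big)^{\frac2{1+a}},\qquad
 R(E)^2\le2N\Big(\frac{(1+b)E}{2N}\Big)^{\frac2{1+b}},\qquad
 R(E)^2\le2E.
\]
Use the first bound for $E\le1/(1+a)$, the second for $E\ge2N/(1+b)$, and the third on the remaining interval, if there is one.
\end{proof}

\section{Fixed-Time Convergence at and above the Threshold}
The energy used for GenFlow(M) in \cite{genflow} contains the optimality gap $f-f^*$, which is unavailable in a game. We work in the variables $(g,v)$ instead. Our Lyapunov function has the classical Lur'e form of a quadratic plus integrals of the nonlinearity \cite{khalil}.

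\begin{theorem}[Sufficiency of the Threshold]\label{thm:above}
Let $f\in\cF_\mu$ with $\mu\ge\mu_*$. Then $(z^*,0)$ is Lyapunov stable for \eqref{eq:M}, and \eqref{eq:M} converges in a fixed time. If $\mu>\mu_*$, this time is at most
\[
 C\Big(1+\frac1{\mu-\mu_*}\Big)\Theta,
\]
where $C$ depends only on $\gamma$ and $c$.
\end{theorem}
\begin{proof}
Put $\xi=(g,v)$ and $w=\gamma v+\phi(g)=-\dot z$, and define
\[
 V=\Phi(g)+\gamma g^\top v+\gamma c\,\Phi(v)+\frac{\gamma^2}d\|v\|^2 .
\]
By \eqref{eq:basic}, $\gamma|g^\top v|\le\frac d4\|g\|^2+\frac{\gamma^2}d\|v\|^2\le\frac12\Phi(g)+\frac{\gamma^2}d\|v\|^2$. Hence
\begin{equation}\label{eq:equiv}
 C_1\Phi(\xi)\le V\le C_2\Phi(\xi),\qquad
 C_1=\min\{\tfrac12,\gamma c\},\quad C_2=\max\{\tfrac32,\gamma c+4\gamma^2\}.
\end{equation}
In particular, $V$ vanishes only at $(z^*,0)$ and has compact sublevel sets in $(z,v)$. By \eqref{eq:mono},
\begin{align*}
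 \dot V&=w^\top\dot g+\gamma\Big(g+c\phi(v)+\frac{2\gamma}dv\Big)^{\!\top}\big(g-c\phi(v)\big)\\
 &\le-\mu\|w\|^2+\mu_*\big(\|d\,g+\gamma v\|^2-\|cd\,\phi(v)+\gamma v\|^2\big).
\end{align*}
Let $\chi_i=d\,g_i/\phi(g_i)$, with $\chi_i=0$ if $g_i=0$. The definition of $d$ gives $\chi_i\in[0,1]$. Thus $d\,g_i+\gamma v_i=\chi_iw_i+(1-\chi_i)\gamma v_i$ is a convex combination, and
\[
 (d\,g_i+\gamma v_i)^2\le\chi_iw_i^2+\gamma^2v_i^2 .
\]
Since $v_i$ and $\phi(v_i)$ have the same sign, also $(cd\,\phi(v_i)+\gamma v_i)^2\ge c^2d^2\phi(v_i)^2+\gamma^2v_i^2$. Therefore
\begin{equation}\label{eq:key}
 \dot V\le-\sum_{i=1}^ND_i,\qquad D_i\coloneqq(\mu-\mu_*\chi_i)\,w_i^2+\gamma c^2\phi(v_i)^2\ge0 .
\end{equation}
This proves global existence and Lyapunov stability.

For $\delta>0$ let $\Lambda=\max\{2/\delta,\,(2\gamma^2+1)/(\gamma c^2)\}$. Since $|v_i|\le|\phi(v_i)|$, every index with $\mu-\mu_*\chi_i\ge\delta$ satisfies
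\begin{equation}\label{eq:good}
 \phi(g_i)^2+\phi(v_i)^2\le2w_i^2+(2\gamma^2+1)\phi(v_i)^2\le\Lambda D_i .
\end{equation}

Suppose first that $\mu>\mu_*$, and take $\delta=\mu-\mu_*$. Then \eqref{eq:good} holds for all $i$. While $V>0$, Lemma~\ref{lem:theta} and \eqref{eq:equiv} yield
\begin{equation}\label{eq:decay}
 \dot V\le-\frac{\|\phi(\xi)\|^2}{\Lambda}\le-\frac{V^2}{\Lambda C_2^2\,R(V/C_1)^2}.
\end{equation}
Separating variables shows that $V$ vanishes by time $\Lambda C_2^2\Theta/C_1$, as claimed.

Now suppose that $\mu=\mu_*$, and take $\delta=\mu_*/2$. There are $0<s_1<s_2$ such that $\chi_i\le1/2$ whenever $|g_i|\notin[s_1,s_2]$. Hence \eqref{eq:decay} holds when $V\le V_1$, for some $V_1>0$. An index with $|g_i|\in[s_1,s_2]$ still satisfies $\phi(v_i)^2\le\Lambda D_i$, so in all cases
\[
 \Lambda\dot V\le-\|\phi(\xi)\|^2+N\phi(s_2)^2 .
\]
Thus \eqref{eq:decay} holds with $2\Lambda$ in place of $\Lambda$ when $V\ge V_2$, for some $V_2>V_1$. It remains to bound the time spent in the compact set $\{V_1\le V\le V_2\}$. If there were no bound, this set would contain solution segments of unit duration along which the decrease of $V$ tends to zero. By the Arzel\`a-Ascoli theorem, a subsequence would converge to a solution on which $V$ is a positive constant. Then \eqref{eq:key} forces $v\equiv0$, so $g=\dot v+c\phi(v)\equiv0$ and $V=0$. This is a contradiction.
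\end{proof}

\begin{remark}
The threshold is caused by momentum. For the element-wise flow $\dot z=-\phi(F(z))$, \eqref{eq:mono} gives $\frac{\mathrm d}{\mathrm dt}\Phi(g)\le-\mu\|\phi(g)\|^2$. By Lemma~\ref{lem:theta}, this flow reaches $z^*$ by time $\Theta/\mu$ for every $\mu>0$. So the coupling of the players through $\|F\|$ in \cite[Theorem~4]{genflow} is not needed for fixed-time convergence.
\end{remark}

\section{Non-Convergence below the Threshold}
All our counterexamples are quadratic games
\begin{equation}\label{eq:quad}
 f_{\nu,B}(x,y)=\frac\nu2\|x\|^2+x^\top By-\frac\nu2\|y\|^2,\qquad
 F(z)=\nu z+Sz,\quad S=\begin{pmatrix}0&B\\-B^\top&0\end{pmatrix},
\end{equation}
with $B\in\bR^{n\times n}$. Note that $f_{\nu,B}\in\cF_\mu$ whenever $\nu\ge\mu$. For these games $\dot g=-\nu w-Sw$, where again $w=\gamma v+\phi(g)$. This gives the balance law
\begin{equation}\label{eq:balance}
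 \dot U=\gamma\|\dot v\|^2-\nu\|w\|^2,\qquad U\coloneqq\Phi(g)+\gamma g^\top v-\gamma c\,\Phi(v).
\end{equation}

The balance law suggests where to look for a cycle. If $g$ oscillates rapidly about zero, then $v$ can stay small, and a cycle requires the averages of $\gamma\|g\|^2$ and $\nu\|\phi(g)\|^2$ to be nearly equal. For $\nu$ near $\mu_*$, this happens if each coordinate of $g$ is nearly a square wave with values $\pm s_*$. We produce such an oscillation as a wave traveling around a ring of $2n$ coordinates, owned alternately by the two players.

To describe its profile, let $\cA$ be the space of continuous functions $u:\bR\to\bR$ with $u(\theta+\pi)=-u(\theta)$, under the supremum norm. As $\phi$ is odd, $u\in\cA$ implies $\phi(u)\in\cA$. Write
\[
 \langle u_1,u_2\rangle=\frac1{2\pi}\int_0^{2\pi}u_1u_2\dd\theta,\qquad
 \|u\|_{L^2}^2=\langle u,u\rangle,\qquad
 \hat u_k=\frac1{2\pi}\int_0^{2\pi}u\,e^{-\ii k\theta}\dd\theta .
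\]
For $u\in\cA$, $\hat u_k=0$ for all even $k$. Given an odd $K\ge3$, let $\cK=\{1,3,\dots,K\}$ and $\cK'=\cK\setminus\{1\}$. For $r\in\bR^{\cK}$ and $\alpha\in\bR^{\cK'}$, define
\begin{gather*}
 g_{r,\alpha}(\theta)=\sum_{k\in\cK}r_k\cos k\theta+\sum_{k\in\cK'}\alpha_k\sin k\theta,\\
 M_r(\alpha)=\Big(k\im\big(\hat g_k\,\overline{\widehat{\phi(g)}_k}\big)\Big)_{k\in\cK'}
 \quad\text{with } g=g_{r,\alpha}.
\end{gather*}
The vector $M_r(\alpha)$ measures the energy that the nonlinearity moves between harmonics. A cycle must balance the energy of each harmonic separately. The next lemma provides a nearly square profile at which these transfers can be adjusted freely.

\begin{lemma}\label{lem:profile}
Let $0\le\mu<\mu_*$. There are $K$ and $r$ such that $g^0=g_{r,0}$ has the following properties:
\begin{enumerate}
\item[(i)] $\gamma\|g^0\|_{L^2}^2>\mu\|\phi(g^0)\|_{L^2}^2$;
\item[(ii)] $\psi_k\coloneqq\widehat{\phi(g^0)}_k\ne0$ for all $k\in\cK$;
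\item[(iii)] $M_r(0)=0$, and $M_r$ has an invertible derivative $J$ at $\alpha=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

\begin{theorem}[Necessity of the Threshold]\label{thm:below}
Let $\gamma,c>0$ and $0\le\mu<\mu_*$. For every sufficiently large $n$, there are $\nu>\mu$ and $B\in\bR^{n\times n}$ such that \eqref{eq:M}, applied to $f_{\nu,B}$, has a non-constant periodic solution.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

The proof separates low from high harmonics, as in rigorous treatments of the describing function method \cite{bergen}. Here the matrix $B$ is an additional unknown, which we solve for together with the orbit. Cyclically symmetric counterexamples were used for the discrete heavy-ball method in \cite{goujaud}.

\begin{remark}
Suppose $\phi(s)$ in \eqref{eq:M} is replaced by $\ell s$ with a constant $\ell>0$. An eigenvalue $\zeta$ of $\nu I+S$ then gives the characteristic equation $(s+c\ell)(s+\ell\zeta)+\gamma\zeta=0$. A root $s=\ii\tau$ corresponds to
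\[
 \nu=\re\zeta=\frac{\gamma\tau^2}{(\gamma+c\ell^2)^2+\ell^2\tau^2},
\]
which ranges over $[0,\gamma/\ell^2)$. The graph of $\phi$ lies in the sector of gains $\ell\in[d,\infty)$. So Theorems~\ref{thm:above} and~\ref{thm:below} say that the worst linear gain in this sector predicts the nonlinear threshold exactly. Predictions of this kind, as in Aizerman's conjecture, fail for general feedback systems.
\end{remark}

Theorem~\ref{thm:below} does not assert that the orbit is attracting. For small modulus, however, convergence fails on a large set of initial states.

\begin{theorem}[Failure from Rest]\label{thm:rest}
Let $B$ be invertible and $U_0>0$. There is $\nu_0>0$ such that, for $0\le\nu\le\nu_0$, no solution of \eqref{eq:M} for $f_{\nu,B}$ with $U(0)\ge U_0$ converges to $(0,0)$. This includes every solution with $v(0)=0$ and $\Phi(F(z(0)))\ge U_0$.
\end{theorem}
\begin{proof}
We use the closed system $\dot g=-\nu w-Sw$, $\dot v=g-c\phi(v)$. On the set $\{U=U_0\}$, we have $\Phi(g)-\gamma c\Phi(v)=O(\|(g,v)\|^2)$ at infinity. Since $\Phi$ grows with exponent $1+b>2$, the norms $\|g\|$ and $\|v\|$ are comparable far out on this set. There, $\|\dot v\|$ is bounded below and $\|w\|$ is bounded above by positive multiples of $\|v\|^b$. By \eqref{eq:balance}, there is a compact set $Q$ such that $\dot U>0$ on $\{U=U_0\}\setminus Q$ for all small $\nu$.

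Suppose the theorem fails along a sequence $\nu_j\to0$. Restart each convergent solution at the last time at which $U=U_0$. For large $j$, it then starts in $Q$ and satisfies $U\le U_0$ afterwards. The vector fields are uniformly bounded near $Q$. Hence, on a short time interval, a subsequence converges to a solution for $\nu=0$ with $U(t)\le U(0)=U_0$. By \eqref{eq:balance}, $\dot v\equiv0$ on this interval. So $g=c\phi(v)$ is constant and $Sw=0$. Since $S$ is invertible, $\gamma v+\phi(c\phi(v))=0$. This forces $v=g=0$, contradicting $U_0>0$.
\end{proof}

\section{Fixed-Time Convergence without Strong Convexity: GenFlow(O)}
Dropping the momentum removes the threshold, but it cannot handle bilinear games. Indeed, no rule $\dot z=\Psi(F(z))$ makes the origin asymptotically stable for both $f=xy$ and $f=-xy$. In the variable $g$, the two systems are time reversals of each other, so a non-constant convergent solution of one violates the stability of the other.

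We therefore keep the auxiliary variable and subtract it before normalizing:
\begin{equation}\label{eq:O}
 \dot z=-\phi\big(F(z)-v\big),\qquad \dot v=\phi\big(F(z)-v\big)-\phi(v).
\end{equation}
We call this flow GenFlow(O). In the variables $(z,z+v)$, it is the element-wise normalization of the Heavy Anchor dynamics of Gadjov and Pavel \cite{gadjov}. Those dynamics are equivalent to a high-resolution differential equation for optimistic descent-ascent \cite{chavdarova}. Element-wise normalization does not in general preserve the decrease of Euclidean distances to a solution, so we use an energy built from $\Phi$.

\begin{assumption}\label{as:EB}
The function $f$ is in $\cF_0$, the set $Z^*$ is nonempty, and there is $\sigma>0$ with $\|F(z)\|\ge\sigma\dist(z,Z^*)$ for all $z$.
\end{assumption}

This holds with $\sigma=\mu$ for $f\in\cF_\mu$, $\mu>0$. It also holds for every convex-concave quadratic that has a saddle point, with $\sigma$ the least nonzero singular value of the Hessian. For minimization with a Lipschitz gradient, such an error bound is equivalent to the PL inequality \cite{karimi}.

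\begin{theorem}[GenFlow(O) Fixed-Time Convergence]\label{thm:opt}
Suppose Assumption~\ref{as:EB} holds, and let $\kappa=1+\sqrt2/\sigma$. Then \eqref{eq:O} converges in a fixed time $T\le C\kappa^2$, where $C$ depends only on $N$, $p$ and $q$. If the saddle point is unique, then
\[
 T\le16(p-1)^2\kappa^2\,\Theta .
\]
\end{theorem}
\begin{proof}
Let $u=g-v$ and $E=\Phi(u)+\Phi(v)$. Since $\dot z=-\phi(u)$ and $\dot v=\phi(u)-\phi(v)$, \eqref{eq:mono} gives
\begin{equation}\label{eq:diss}
 \dot E=-\dot z^\top\dot g-\|\dot v\|^2\le-\|\dot v\|^2 .
\end{equation}
So $u$, $v$ and $\dot z$ are bounded, and solutions are global. Once $E=0$, the solution is constant, with $v=0$ and $F(z)=0$.

The dissipation \eqref{eq:diss} controls only $\dot v$, so a second inequality is needed. By \eqref{eq:basic} and the convexity of $\Phi$,
\[
 (1+a)\Phi(u)\le u^\top\dot v+u^\top\phi(v)\le u^\top\dot v+v^\top\phi(v)+\Phi(u)-\Phi(v).
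\]
Hence $aE\le u^\top\dot v+v^\top\phi(v)$. For any $z^*\in Z^*$, let $W=(z-z^*)^\top v+\frac12\|v\|^2$. Then $\dot W=-v^\top\phi(v)+(z-z^*)^\top\dot v$, so
\begin{equation}\label{eq:window}
 a\int_{t_0}^{t_1}E\dd t\le W(t_0)-W(t_1)+\int_{t_0}^{t_1}\big(\|z-z^*\|+\|u\|\big)\|\dot v\|\dd t .
\end{equation}

Fix $E_0>0$ and a time interval of finite length $\ell$ on which $E_0/2\le E\le E_0$. We show that
\begin{equation}\label{eq:halving}
 \ell\le C'\kappa^2R(E_0)^2/E_0,
\end{equation}
where $C'$ depends only on $N,p,q$, and $C'=8/a^2$ if the saddle point is unique. This proves the theorem. Indeed, $R$ is nondecreasing, so $\sum_{j\in\bZ}R(2^j)^2/2^j\le2\Theta$, and the total time during which $E>0$ is at most $2C'\kappa^2\Theta$.

\emph{Unique saddle point.} Write $R=R(E_0)$. On the interval, $\|g\|=\|u+v\|\le\sqrt2R$. The error bound gives $\|z-z^*\|+\|u\|\le\kappa R$ and $|W|\le\kappa R^2$. Put $X=\sqrt{\ell E_0/2}$. By \eqref{eq:diss} and the Cauchy-Schwarz inequality, $\int\|\dot v\|\dd t\le X$. Thus \eqref{eq:window} gives $aX^2\le2\kappa R^2+\kappa RX$. As $\kappa/a\ge1$, this implies $X\le2\kappa R/a$, which is \eqref{eq:halving}.

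\emph{General solution set.} The trajectory may now drift along $Z^*$, so we apply \eqref{eq:window} on shorter windows. Write $\lesssim$ for an inequality up to a factor depending only on $N,p,q$. Let $\rho>0$ be the scalar with $\Phi(\rho)=E_0$. On the interval,
\[
 \|u\|_\infty,\ \|v\|_\infty\le\rho\le R(E_0),\qquad E_0\le\rho\phi(\rho)\le(1+b)E_0 .
\]
For each $\eta>0$, all sufficiently small $\varepsilon>0$, depending only on $\eta,a,b$, satisfy
\begin{equation}\label{eq:modulus}
 |s|,|s'|\le\rho\ \text{ and }\ |\phi(s)-\phi(s')|\le\varepsilon\phi(\rho)
 \quad\Longrightarrow\quad|s-s'|\le\eta\rho .
\end{equation}
To see this, note that $|\phi(s)-\phi(s')|/\phi(\rho)$ is a convex combination of the absolute increments of the two signed powers between $s/\rho$ and $s'/\rho$. Both signed powers have uniformly continuous inverses on $[-1,1]$.

Let $L\ge1$ be a constant to be chosen. Take $\eta=1/L$, take $\varepsilon\le1/L^2$ satisfying \eqref{eq:modulus}, and put $\tau=L\kappa\rho/\phi(\rho)$. We claim that, for a suitable $L$, every window $[t_0,t_0+2\tau]$ inside the interval satisfies
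\begin{equation}\label{eq:claim}
 \int_{t_0}^{t_0+2\tau}\|\dot v\|^2\dd t>\tau\big(\varepsilon\phi(\rho)/\kappa\big)^2 .
\end{equation}
Suppose not. Then $\|\dot v(t_1)\|\le\varepsilon\phi(\rho)$ for some $t_1\in[t_0+\tau,t_0+2\tau]$, and \eqref{eq:modulus} gives $\|u(t_1)-v(t_1)\|_\infty\le\rho/L$. Moreover,
\[
 \int_{t_0}^{t_1}\|\dot v\|\dd t\le\sqrt2\,L\varepsilon\rho\le\sqrt2\,\rho/L .
\]
Let $z^*$ be a point of $Z^*$ nearest to $z(t_0)$. The error bound gives $\|z(t_0)-z^*\|\lesssim\kappa\rho$, so $W(t_0)\lesssim\kappa\rho^2$. Since $\|\dot z\|\lesssim\phi(\rho)$, we have $\|z-z^*\|+\|u\|\lesssim L\kappa\rho$ throughout the window. Finally, $v=\frac12g+\frac12(v-u)$, and $(z-z^*)^\top g\ge0$ by monotonicity. Therefore
\[
 -W(t_1)\le\tfrac12\|z(t_1)-z^*\|\,\|v(t_1)-u(t_1)\|\lesssim\kappa\rho^2 .
\]
So the right side of \eqref{eq:window} is at most $C_0\kappa\rho^2$, where $C_0$ depends on $N,p,q$ but not on $L$. The left side is at least $a\tau E_0/2\ge aL\kappa\rho^2/(2+2b)$. Choosing $L=1+(2+2b)C_0/a$ gives a contradiction and proves \eqref{eq:claim}.

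By \eqref{eq:diss} and \eqref{eq:claim}, the interval contains at most $\kappa^2E_0/(\tau\varepsilon^2\phi(\rho)^2)$ non-overlapping windows. Hence
\[
 \ell\le2\tau+\frac{2\kappa^2E_0}{\varepsilon^2\phi(\rho)^2}
 \lesssim\frac{\kappa^2\rho}{\phi(\rho)}\le\frac{\kappa^2R(E_0)^2}{E_0},
\]
which is \eqref{eq:halving}.
\end{proof}

\begin{remark}
For a bilinear game with an invertible matrix, a fixed-time flow can also be obtained by applying the scalar rescaling of \cite{ozaslan} to the Heavy Anchor dynamics. That argument relies on a globally Lipschitz vector field and a unique equilibrium. Theorem~\ref{thm:opt} needs neither. In addition, \eqref{eq:O} involves no shared norm: each coordinate uses only its own partial derivative and its own auxiliary variable.
\end{remark}

\section{Conclusion and Future Work}
The flow \eqref{eq:M} solves all strongly convex-strongly concave problems of modulus $\mu$, in all dimensions, exactly when $\gamma\le d^2\mu$. A momentum weight $\gamma\le\mu$ therefore guarantees convergence for all exponents and frictions, while $\gamma>4\mu$ guarantees it for none. Subtracting the momentum before normalizing removes this restriction and extends fixed-time convergence to convex-concave problems with an error bound.

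We have not determined the threshold in a prescribed dimension, nor the largest modulus at which an open set of initial states fails to converge. All results here concern continuous time. A discrete counterpart of Theorem~\ref{thm:opt} remains to be found.

\appendices
\section{Proof of Lemma~\ref{lem:profile}}\label{app:A}
\begin{proof}
Expanding in Chebyshev polynomials gives $g_{r,0}(\theta)=\cos\theta\,P_r(\cos^2\theta)$, where $r\mapsto P_r$ is a linear bijection onto the polynomials of degree at most $(K-1)/2$. The set
\[
 \Omega=\{r:P_r>0\text{ on }[0,1]\}
\]
is open and convex.

As $\eta\downarrow0$, the functions $s_*\cos\theta/\sqrt{\cos^2\theta+\eta}$ converge boundedly to $s_*\sgn(\cos\theta)$. For this square wave, the ratio $\gamma\|g\|_{L^2}^2/\|\phi(g)\|_{L^2}^2$ equals $\mu_*$. Fix a small $\eta$, and approximate $t\mapsto s_*/\sqrt{t+\eta}$ uniformly on $[0,1]$ by a positive polynomial. This gives a $K$ for which (i) holds on a nonempty open subset of $\Omega$. It suffices to show that, for this $K$, (ii) and (iii) hold on a dense subset of $\Omega$.

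Let $r\in\Omega$. Then $g^0=g_{r,0}$ has exactly two zeros modulo $2\pi$, both simple. For small $\alpha$, the same is true of $g_{r,\alpha}$, and $|g_{r,\alpha}(\theta)|$ is at least a fixed positive multiple of the distance from $\theta$ to these zeros. Near zero, $\phi'(s)=O(|s|^{a-1})$ with $a>0$. So the functions $\phi'(g_{r,\alpha})$ are uniformly integrable, and by Vitali's theorem they depend continuously on $\alpha$ in $L^1$. Since $\phi$ is locally absolutely continuous,
\[
 \phi(g_{r,\alpha})-\phi(g^0)=(g_{r,\alpha}-g^0)\int_0^1\phi'(g_{r,t\alpha})\dd t
\]
for almost every $\theta$. Thus $\alpha\mapsto\phi(g_{r,\alpha})\in L^1$ is differentiable at $0$. The $k$-th component of $M_r(\alpha)$ is
\[
 \frac k2\Big(r_k\langle\phi(g_{r,\alpha}),\sin k\theta\rangle-\alpha_k\langle\phi(g_{r,\alpha}),\cos k\theta\rangle\Big).
\]
As $g^0$ is even, $M_r(0)=0$, the numbers $\psi_k$ are real, and
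\[
 J_{kl}=\frac k2\Big(r_k\langle\phi'(g^0)\sin l\theta,\sin k\theta\rangle-\psi_k\delta_{kl}\Big),\qquad k,l\in\cK'.
\]

The quantities $\psi_k$ and $J_{kl}$ are polynomials in $r$ and in integrals of the form
\[
 \int_0^{2\pi}|\cos\theta|^{\beta}\,P_r(\cos^2\theta)^{\beta}\,\varrho(\theta)\dd\theta,
 \qquad\beta\in\{a,\,b,\,a-1,\,b-1\},
\]
where $\varrho$ is bounded and independent of $r$. Since $\beta>-1$, these integrals extend holomorphically to complex $r$ with $\re P_r>0$ on $[0,1]$. Hence $\Delta(r)=\det J\cdot\prod_{k\in\cK}\psi_k$ is real analytic on the connected set $\Omega$. It remains to find one point of $\Omega$ where $\Delta\ne0$.

Take $r=(\rho,0,\dots,0)$ with $\rho>0$. Then $J$ is diagonal with entries $-k\psi_k/2$. As $\rho\to0$,
\[
 \psi_k=\frac2\pi A_k\,\rho^a+O(\rho^b),\qquad A_k=\int_0^{\pi/2}\cos^a\theta\,\cos k\theta\dd\theta .
\]
Integrating the derivative of $\cos^{a+1}\theta\,\sin((k+1)\theta)$ over $[0,\pi/2]$ gives $(k+2+a)A_{k+2}=(a-k)A_k$. Since $A_1>0$ and $0<a<1$, we get $A_k\ne0$ for all $k\in\cK$. So $\Delta\neq0$ for small $\rho$.
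\end{proof}

\section{Proof of Theorem~\ref{thm:below}}\label{app:B}
We use Schauder's theorem: a continuous map of a nonempty closed convex subset of a Banach space into a compact subset of that set has a fixed point. Each $u\in\cA$ has the primitive $\mathcal Iu(\theta)=\frac12\int_{\theta-\pi}^\theta u$, which also lies in $\cA$. In this appendix, $g,v,w$ denote scalar profiles, and primes denote derivatives in $\theta$.

\begin{proof}
Take $K,r,J$ from Lemma~\ref{lem:profile}. Let $n>2K$ and $\varepsilon\in(0,1)$. The orbit will have period $2\pi\varepsilon$.

\emph{Step 1: A fixed point problem.} For $\delta,\eta>0$, let $\mathcal C$ be the closed convex set of triples $(\alpha,h,v)\in\bR^{\cK'}\times\cA\times\cA$ with
\[
 \|\alpha\|\le\delta,\qquad\|h\|_\infty\le\eta,\qquad\|v\|_\infty\le\eta,\qquad\hat h_k=0\ \text{ for }|k|\le K.
\]
To each triple associate
\[
 g=g_{r,\alpha}+h,\qquad w=\gamma v+\phi(g),\qquad
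 \nu=\gamma\frac{\|g-c\phi(v)\|_{L^2}^2}{\|w\|_{L^2}^2},\qquad
 \omega_k=\re\frac{k\hat g_k}{\hat w_k}\quad(k\in\cK).
\]
By Lemma~\ref{lem:profile}(i)--(ii), there is $\delta_0>0$ such that, for $\delta,\eta\le\delta_0$, these quantities are well defined, continuous and uniformly bounded on $\mathcal C$, with $g\not\equiv0$ and $\nu>\mu$.

Extend $\omega$ to $\bZ$ by setting $\omega_{\pm k+jn}=\pm(-1)^j\omega_k$ for $k\in\cK$ and $j\in\bZ$, and setting all other terms to zero. This is consistent because $n>2K$, and it gives
\begin{equation}\label{eq:sym}
 \omega_{-k}=-\omega_k,\qquad\omega_{k+n}=-\omega_k\qquad(k\in\bZ).
\end{equation}
Our aim is to solve
\begin{equation}\label{eq:goal}
 v'=\varepsilon\big(g-c\phi(v)\big),\qquad k\hat g_k=(\omega_k+\ii\varepsilon\nu)\hat w_k\quad(k\in\bZ).
\end{equation}
For $k\in\bZ$, put $G_k=k\im(\hat g_k\overline{\hat w_k})-\varepsilon\nu|\hat w_k|^2$. Define a map $(\alpha,h,v)\mapsto(\alpha^+,h^+,v^+)$ on $\mathcal C$ by
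\[
 \alpha^+=\alpha-J^{-1}(G_k)_{k\in\cK'},\qquad
 h^+=\sum_{|k|>K}\frac{\omega_k+\ii\varepsilon\nu}{k}\,\hat w_k\,e^{\ii k\theta},\qquad
 v^+=\varepsilon\,\mathcal I\big(g-c\phi(v)\big).
\]
The function $h^+$ is real by \eqref{eq:sym}, and it contains only odd harmonics. An index with $|k|>K$ and $\omega_k\ne0$ has the form $\pm k_0+jn$ with $k_0\in\cK$ and $j\ne0$, so $|k|\ge|j|n/2$. By the Cauchy-Schwarz inequality, the series converges absolutely, and
\begin{equation}\label{eq:small}
 \|h^+\|_\infty\le\|w\|_{L^2}\Big(\sum_{|k|>K}\frac{\omega_k^2+\varepsilon^2\nu^2}{k^2}\Big)^{1/2}
 \le C\Big(\frac1n+\varepsilon\Big),\qquad\|v^+\|_\infty\le C\varepsilon,
\end{equation}
where $C$ is independent of $n,\varepsilon,\delta,\eta$. The same estimate shows that $h^+$ is a bounded bilinear function of $((\omega_k)_{k\in\cK},\nu)$ and $w$, so the map is continuous. The derivatives of $h^+$ and $v^+$ are bounded in $L^2$, so its image is relatively compact by the Arzel\`a-Ascoli theorem.

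We now choose the parameters in order. By Lemma~\ref{lem:profile}(iii), fix $\delta\le\delta_0$ such that $\|\alpha-J^{-1}M_r(\alpha)\|\le\delta/2$ whenever $\|\alpha\|\le\delta$. Since $\phi$ is uniformly continuous on bounded sets, $(G_k)_{k\in\cK'}-M_r(\alpha)\to0$ uniformly on $\mathcal C$ as $\eta,\varepsilon\to0$. This difference does not depend on $n$. Fix $\eta\le\delta_0$ so that $\|\alpha^+\|\le\delta$ for all small $\varepsilon$. By \eqref{eq:small}, the map sends $\mathcal C$ into itself for all small $\varepsilon$ and all large $n$. Schauder's theorem gives a fixed point.

\emph{Step 2: The first harmonic.} At the fixed point, $g$ is absolutely continuous with $g'\in L^2$. The first equation of \eqref{eq:goal} holds, and the second holds for $|k|>K$. Thus $G_k=0$ for $|k|>K$. Also $G_k=0$ for $k\in\cK'$ because $\alpha^+=\alpha$, and $G_k=0$ trivially for even $k$. Since $G_{-k}=G_k$, Parseval's identity gives
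\[
 2G_1=\sum_{k\in\bZ}G_k=-\langle g',w\rangle-\varepsilon\nu\|w\|_{L^2}^2 .
\]
Periodicity gives $\langle g',\phi(g)\rangle=\langle v',\phi(v)\rangle=0$. Therefore
\[
 -\langle g',w\rangle=\gamma\langle g,v'\rangle=\gamma\langle g-c\phi(v),v'\rangle
 =\varepsilon\gamma\|g-c\phi(v)\|_{L^2}^2=\varepsilon\nu\|w\|_{L^2}^2,
\]
and $G_1=0$ as well. For every $k\in\cK$, the ratio $k\hat g_k/\hat w_k$ now has imaginary part $\varepsilon\nu$, and its real part is $\omega_k$ by definition. Conjugation covers $-k$, and even indices are trivial. So \eqref{eq:goal} holds for all $k$.

Put $\zeta=-\varepsilon\,\mathcal Iw\in\cA$. Then $\hat w_k=-\ii k\hat\zeta_k/\varepsilon$, and \eqref{eq:goal} gives
\begin{equation}\label{eq:mult}
 \hat g_k=\big(\nu-\ii\omega_k/\varepsilon\big)\hat\zeta_k\qquad(k\in\bZ).
\end{equation}

\emph{Step 3: The game.} By \eqref{eq:sym}, the sequence $\omega$ is odd and $2n$-periodic. Discrete Fourier inversion gives
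\[
 -\frac{\ii\omega_k}\varepsilon=\sum_{j\in\bZ/2n\bZ}\beta_j\,e^{\ii\pi jk/n},\qquad
 \beta_j=-\frac1{2n\varepsilon}\sum_{k\in\bZ/2n\bZ}\omega_k\sin\frac{\pi jk}n .
\]
The $\beta_j$ are real and $\beta_{-j}=-\beta_j$. Replacing $k$ by $k+n$ in the second sum shows that $\beta_j=0$ for even $j$. Equation \eqref{eq:mult} now reads
\begin{equation}\label{eq:shift}
 g(\theta)=\nu\zeta(\theta)+\sum_j\beta_j\,\zeta(\theta+\pi j/n).
\end{equation}
Index the coordinates by $l\in\bZ/2n\bZ$. Assign the even ones to $x$ and the odd ones to $y$. The matrix $S_{ll'}=\beta_{l'-l}$ is skew-symmetric and couples only indices of opposite parity. It therefore has the block form in \eqref{eq:quad} for some $B\in\bR^{n\times n}$. Define
\[
 z_l(t)=\zeta\big(t/\varepsilon+\pi l/n\big),\qquad v_l(t)=v\big(t/\varepsilon+\pi l/n\big).
\]
For the game $f_{\nu,B}$, \eqref{eq:shift} gives $F_l(z(t))=g(t/\varepsilon+\pi l/n)$. The identities $v'=\varepsilon(g-c\phi(v))$ and $\zeta'=-\varepsilon w$ are then exactly the equations \eqref{eq:M}. This solution is periodic. It is non-constant because $g$ is a nonzero element of $\cA$.
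\end{proof}

\end{document}
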